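# Transfer learning for covariate-adaptive randomized trials without similar or aligned strata

Claude

*Autonomous unpublished manuscript*

**Abstract:** External data can supply the high-dimensional regression coefficients that a small trial needs for covariate adjustment. Existing theory under covariate-adaptive randomization requires each target stratum to be matched to a large source stratum with almost the same coefficient. We remove both the matching and the stratum-wise similarity. The source may consist of arbitrarily many strata with unrelated outcome models, and each target stratum need only resemble some unknown reweighting of them. For a possibly misspecified generalized linear model, we show that the coefficients of all such reweightings are covered by a list whose length is free of the dimension and of the number of strata. The list can be learned from only two patients per source stratum and arm. With $n$ target patients, $N$ source patients per arm and $s$ relevant covariates among $p$, the oracle variance is then attainable if and only if $s\log(ep/s)=o(n+N)$. With one patient per stratum and arm, the condition becomes $s\log(ep/s)=o(n)$, however large the source is. We also obtain the minimax rate for the target coefficient and an extension to nonparametric working models.

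**Key words and phrases:** covariate-adaptive randomization, generalized linear models, heterogeneous strata, minimax rate, transfer learning.

## 1. Introduction

Most clinical trials assign treatments by covariate-adaptive randomization (CAR), which balances the arms within strata formed from centre and a few prognostic factors (Zelen, 1974; Pocock and Simon, 1975). Adjusting for further covariates in the analysis can reduce variance. Inference that tolerates a wrong working model is available for stratum indicators (Bugni et al., 2019), the lasso (Liu et al., 2023) and generalized linear models (GLMs; Bannick et al., 2025).

A small trial cannot estimate a large working model. Gu, Liu and Ma (in press) therefore estimate it from an external trial and correct it in the target. Their estimator has the same asymptotic variance $V_{\rm glm}$ as if the target coefficients were known. They require a fixed set of strata common to both trials, $(s\log p)^2=o(N)$, and source and target coefficients within $o\{(\log p)^{-1/2}\}$ of each other in $\ell_1$ norm in every stratum. They list three open directions: weakening similarity, allowing different stratifications, and nonparametric transfer.

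External data often come from many small centres or trials whose prognostic relationships differ, and a new trial recruits from an unrepresentative mixture of them. The pooled source coefficient is then wrong for the target, and no single centre is large enough to fit. The mixing weights may also outnumber the target patients. We ask whether such a source can still deliver $V_{\rm glm}$.

Existing results do not cover this situation. Transfer learning for GLMs gains from sources that are individually close to the target or form clusters (Tian and Feng, 2023; Li et al., 2024; Yin et al., 2026). For a target that is an unknown mixture of $D$ sources, the bounds of Mansour et al. (2021) contain a term $(D/n)^{1/2}$, which is unavoidable in their distribution-free setting. Xiong et al. (2023) combine separately fitted sources, so each source must be large. Kong et al. (2020) and Jain et al. (2024) allow very small batches. They assume correct linear models, with a fraction of the batches sharing exactly the coefficient of interest.

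We borrow two ideas from this literature. Second moments can be estimated from pairs of observations (Kong et al., 2020), and Jain et al. (2024) apply this to gradients. A small trusted sample can choose from a list built on a large untrusted one (Charikar et al., 2017).

**Main contributions:** We impose no clustering, low-rank or closeness condition on the source strata.

1. **A dimension-free list of coefficients.** The coefficients of all reweighted source populations have metric entropy $O(\varepsilon^{-2})$ (Proposition 1). A cover of the sparse ones with this entropy can be learned from two patients per stratum and arm (Theorem 1).

2. **Oracle inference without alignment.** Selecting from the list gives valid inference under CAR for any source. It attains $V_{\rm glm}$ when the target resembles a reweighted source and $s\log(ep/s)=o(N)$, however slowly $n$ grows (Theorems 2 and 3).

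3. **Matching lower bounds.** We find the minimax rate for the coefficient (Theorem 4). We also give a necessary and sufficient condition for any treatment effect estimator to attain $V_{\rm glm}$ (Theorem 5).

4. **Nonparametric transfer.** The same principle applies to any function class that is learnable at the source sample size, if the covariate laws of the strata overlap (Theorem 6).

## 2. Framework

The target trial has arms $a\in\{0,\dots,A\}$ and strata $k\in\{1,\dots,K\}$, with $A$ and $K$ fixed. The vectors $\{Y_i(0),\dots,Y_i(A),X_i,B_i\}$, $i\le n$, are i.i.d. Here $B_i$ is the stratum, and $X_i\in\mathbb R^p$ may include a constant. Their law may vary with $n$, but the proportions $p_{[k]}=\Pr(B_i=k)>0$ are fixed. Write $n_{[k]}$ and $n_{[k]a}$ for the stratum and cell counts, and $Q_{[k]a}$ for the law of $(X,Y(a))$ given $B=k$. The estimand $\tau$ has entries $\tau_a=E\{Y(a)-Y(0)\}$, $a\ge1$.

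**Assumption 1.** *Given $B_1,\dots,B_n$, the assignments are independent of the potential outcomes and covariates. Also, $n_{[k]a}/n_{[k]}\to\pi_{[k]a}>0$ in probability.*

The source is independent of the target and has the same arms and covariates. It has its own strata, in any number. We condition throughout on its stratum labels and assignments.

**Assumption 2.** *The source observations are independent, and those in the same stratum and arm have the same law.*

This holds when the source uses CAR. It still holds if the strata are refined by centre or by any other recorded discrete variable.

Fix an arm, which we suppress from the notation. Cut its patients in each source stratum into *blocks* of size $b$, discarding remainders. Let $P_1,\dots,P_D$ be the laws of $(X,Y)$ in the resulting blocks, and put $N=Db$. One may take $b=2$ when stratum sizes are unequal.

The working model has loss $\ell_\beta(x,y)=\psi(x^\top\beta)-yx^\top\beta$. We write $\|\cdot\|$ for the Euclidean norm.

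**Assumption 3.** *For constants $L$ and $R$:*

1. *$\psi$ is twice continuously differentiable, with $|\psi'|\le L$ and $0<\psi''\le L$.*
2. *Every $P_j$ and $Q_{[k]a}$ is regular, meaning that $|Y|\le L$, and that $E\exp\{(u^\top X)^2/L^2\}\le2$ and $E(u^\top X)^2\ge1/L$ for all unit vectors $u$.*
3. *The expected loss under $Q_{[k]a}$ has a minimizer $\beta_{[k]}(a)$ with norm at most $R$.*

The logistic model satisfies (1). The linear and Poisson functions $\psi$ satisfy it after modification outside an interval. This leaves $\beta_{[k]}(a)$ unchanged if the interval contains $X^\top\beta_{[k]}(a)$. No model is assumed correct.

By Lemma 1 in the Supplementary Materials, the expected loss under a regular law has a gradient of norm at most $G$. Its Hessian has eigenvalues in $[\kappa_l,\kappa_u]$ on $\{\|\beta\|\le2R\}$. These positive constants, and the generic constants $c$ and $C$, depend only on $(L,R,\psi)$ and the fixed design quantities.

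Given adjustment functions $f=(f_{[k]a})$, we use $\hat\tau_a=\hat\mu_a-\hat\mu_0$, where
$$\hat\mu_a=\sum_k\frac{n_{[k]}}n\Big[\operatorname*{mean}_{B_i=k,\,A_i=a}\{Y_i-f_{[k]a}(X_i)\}+\operatorname*{mean}_{B_i=k}f_{[k]a}(X_i)\Big].\tag{2.1}$$
Let $f_{[k]}=(f_{[k]0},\dots,f_{[k]A})^\top$, let $e_a$ be the coordinate vectors, and put $U_{[k]a}=e_a\{Y(a)-f_{[k]a}(X)\}/\pi_{[k]a}+f_{[k]}(X)$. With $H=(-1_A,I_A)$, define
$$V(f)=H\Big[\sum_{k,a}p_{[k]}\pi_{[k]a}\operatorname{Cov}(U_{[k]a}\mid B=k)+\operatorname{Cov}\{E(Y(\cdot)\mid B)\}\Big]H^\top.$$
The oracle variance $V_{\rm glm}$ is $V(f)$ at $f_{[k]a}(x)=\psi'\{x^\top\beta_{[k]}(a)\}$.

## 3. Coefficients of reweighted source populations

For $\Gamma\ge1$, let
$$\mathcal W_\Gamma=\Big\{w\in[0,\infty)^D:\ \frac1D\sum_jw_j=1,\ \frac1D\sum_jw_j^2\le\Gamma\Big\},\qquad P_w=\frac1D\sum_jw_jP_j.$$
Write $g_j(\beta)=E_{P_j}[X\{\psi'(X^\top\beta)-Y\}]$ and $g_w=D^{-1}\sum_jw_jg_j$. Define
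$$\Delta_\Gamma(\beta)=\min_{w\in\mathcal W_\Gamma}\|g_w(\beta)\|.$$
Thus $\Delta_\Gamma(\beta)=0$ means that $\beta$ is the GLM coefficient of some reweighted source population.

**Assumption 4.** *Each $\beta_{[k]}(a)$ has at most $s$ nonzero entries and satisfies $\Delta_\Gamma\{\beta_{[k]}(a)\}\le h$, computed from source arm $a$.*

**Remark 1.** Suppose a target stratum is a mixture that gives mass $\omega_l$ to source stratum $l$, which supplies a fraction $\nu_l$ of the blocks. Then $h=0$ with $\Gamma=\sum_l\omega_l^2/\nu_l$. For example, $\Gamma=10$ covers every collection of centres holding a tenth of the blocks, even one chosen according to their outcome models. Stratum-wise similarity is the case of a known point mass $\omega$. There one can take $h$ to be $\kappa_u$ times the Euclidean distance between the two coefficients.

The weights have $D-1$ degrees of freedom and the coefficient has $p$. Neither number appears in the next bound.

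**Proposition 1.** *Under Assumption 3, any $\varepsilon$-separated subset of $\{\beta:\|\beta\|\le R,\ \Delta_\Gamma(\beta)=0\}$ has at most $4\Gamma^{\lceil C/\varepsilon^2\rceil}$ elements.*

The proof uses the individual laws $P_j$, which cannot be estimated from small blocks. The next section constructs a cover without estimating them.

## 4. Transfer learning

### 4.1 Motivation and algorithm

Consider the between-block matrix $M(\beta)=D^{-1}\sum_jg_j(\beta)g_j(\beta)^\top$. For all $u$ and all $w\in\mathcal W_\Gamma$,
$$\operatorname{tr}M(\beta)\le G^2,\qquad \{u^\top g_w(\beta)\}^2\le\Gamma\,u^\top M(\beta)u.\tag{4.1}$$
The gradients of all reweighted populations therefore lie in one ellipsoid, which has few long axes.

Now let $b\ge2$. Let $\hat g_{j1}(\beta)$ and $\hat g_{j2}(\beta)$ be the averages of $\nabla\ell_\beta$ over two disjoint sets of $\lfloor b/2\rfloor$ patients in block $j$. The symmetric part $\hat M(\beta)$ of $D^{-1}\sum_j\hat g_{j1}\hat g_{j2}^\top$ is unbiased for $M(\beta)$. We run gradient descent for all weights at once, branching at each step over the estimated ellipsoid.

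For a tuning parameter $\lambda>0$, set
$$\vartheta=\frac{\kappa_l}{5\kappa_u},\quad s'=\min\{p,\ s+\lceil s/\vartheta^2\rceil\},\quad r_t=(1-\vartheta)^tR,\quad r_*=\frac{4(\Gamma\lambda)^{1/2}}{\vartheta\kappa_u}.$$
Let $\mathcal U$ be the convex hull of the $2s'$-sparse unit vectors. Let $\mathcal B$ be the set of $s'$-sparse vectors of norm at most $2R$ whose entries are multiples of $\vartheta r_*/\sqrt{s'}$.

**Step 1 (source only, for each arm).** Start from $\mathcal L_0=\{0\}$. For $t=0,1,\dots$, as long as $r_t\ge r_*$, do the following for every $\beta\in\mathcal L_t$.

(a) Choose a positive semidefinite $\tilde M$ such that
$$\operatorname{tr}\tilde M\le2G^2,\qquad u^\top\hat M(\beta)u\le u^\top\tilde Mu+\lambda\quad\text{for all }u\in\mathcal U.\tag{4.2}$$
If there is none, take $\tilde M=0$.

(b) Take a smallest Euclidean $\vartheta\kappa_ur_t$-net of $\mathcal E=\{(2\Gamma\tilde M)^{1/2}z:\|z\|\le1\}$.

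(c) For each $\gamma$ in the net, keep the $s'$ entries of $\beta-\gamma/\kappa_u$ that are largest in absolute value and set the others to zero. Round to the nearest multiples of $\vartheta r_*/\sqrt{s'}$. Put the result in $\mathcal L_{t+1}$ if it belongs to $\mathcal B$.

The output is $\mathcal L=\bigcup_t\mathcal L_t$.

**Step 2 (target).** In each cell $(k,a)$, let $\hat\beta_{[k]}(a)$ minimize the average loss of the first $m$ patients over the list for arm $a$.

**Step 3.** Compute (2.1) with $\hat f_{[k]a}(x)=\psi'\{x^\top\hat\beta_{[k]}(a)\}$, taking the means over the remaining patients. Call the result $\hat\tau_{\rm tl}$. Let $\hat V$ be the sample analogue of $V(\hat f)$, using the covariances of those patients within cells.

### 4.2 Theoretical results

Put
$$\Lambda=s\log(ep/s),\qquad\Lambda_N=\Lambda+s\log(e+N/s),\qquad\lambda_N=\frac{\Lambda_N+(\Lambda_ND)^{1/2}}N+N^{-1/2}.$$
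Since $D\le N$, the condition $\Lambda=o(N)$ implies $\lambda_N\to0$ for every block size.

**Theorem 1.** *Suppose Assumptions 2 and 3 hold, $b\ge2$, and $\lambda\ge C_0\lambda_N$ for a sufficiently large constant $C_0$. Then $\log|\mathcal L|\le C/\lambda$. With probability at least $1-1/N$, simultaneously for all $s$-sparse $\beta^*$ with $\|\beta^*\|\le R$,*
$$\min_{\beta\in\mathcal L}\|\beta-\beta^*\|^2\le C\{\Delta_\Gamma(\beta^*)^2+\Gamma\lambda\}.$$

**Theorem 2.** *If Assumption 4 also holds, then selection on $m$ observations from $Q_{[k]a}$ gives*
$$E\|\hat\beta_{[k]}(a)-\beta_{[k]}(a)\|^2\le C\{h^2+\Gamma\lambda+1/(\lambda m)\}.\tag{4.3}$$
*For $\lambda=C_0\lambda_N+(\Gamma m)^{-1/2}$, this is at most $C\{h^2+\Gamma\lambda_N+(\Gamma/m)^{1/2}\}$.*

**Theorem 3.** *Suppose Assumptions 1–3 hold, $E\operatorname{var}\{Y(a)\mid X,B\}$ is bounded away from zero for each $a$, and $m=o(n)$.*

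*(i) Whatever the relation between source and target, $\sqrt n\,\hat V^{-1/2}(\hat\tau_{\rm tl}-\tau)\to N(0,I_A)$ in distribution, and $\hat V-V(\hat f)\to0$ in probability.*

*(ii) If the conditions of Theorem 2 hold in every arm and the bound (4.3) tends to zero, then $V(\hat f)-V_{\rm glm}\to0$ in probability.*

**Remark 2.** For bounded $\Gamma$, part (ii) needs only $h\to0$, $\Lambda=o(N)$ and $m\to\infty$. There is no relation between $n$ and $s$, $p$ or $D$. The list can be fixed before the target trial is designed, and the same list serves all its strata.

**Remark 3.** For bounded $\Gamma$, part (ii) permits $\lambda\ge1/\log n$, and the list then has size polynomial in $n$. When $s=p$, the positive part of $\hat M-\lambda I$ solves (4.2) whenever a solution exists. When $s\ll p$, (4.2) is a sparse eigenvalue problem, and we do not claim a polynomial-time implementation.

## 5. Optimality

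In this section $\psi$ is logistic, and $L\ge3$, $R\ge1$ and $\Gamma\ge4$ are fixed. We first consider one target cell with $n$ observations and coefficient $\beta$.

**Theorem 4.** *Suppose $n$ is sufficiently large, $n\le N$, $\min(s,D)\ge\sqrt n$ and $\Lambda_N\le C_1\Lambda$. With the supremum taken over all laws satisfying Assumptions 2–4,*
$$\inf_{\hat\beta}\sup E\|\hat\beta-\beta\|^2\asymp\begin{cases}\min\Big\{1,\ \dfrac\Lambda n,\ h^2+\dfrac1{\sqrt n}+\dfrac{\Lambda+\sqrt{\Lambda D}}N\Big\},&b\ge2,\\[3mm]\min\Big\{1,\ \dfrac\Lambda n\Big\},&b=1.\end{cases}$$
*The implied constants depend only on $L$, $R$, $\Gamma$ and $C_1$.*

The term $\Lambda/N$ is present even for a homogeneous source. The term $\sqrt{\Lambda D}/N$ is the cost of discovering how small strata differ. The term $n^{-1/2}$ is the cost of not knowing the weights, and is familiar from convex aggregation (Tsybakov, 2003). The condition $\Lambda_N\le C_1\Lambda$ holds, for example, if $s\le\sqrt p$ and $N$ is polynomial in $p$.

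A treatment effect estimator need not estimate any coefficient, so its limits require a separate argument. Consider a target with one stratum and two arms of $n/2$ patients each. Let the source have $D$ strata, with $b$ patients per arm in each. Call $V_{\rm glm}$ *attainable* if some estimators satisfy
$$\limsup_{n\to\infty}\ \sup\{nE(\hat\tau-\tau)^2-V_{\rm glm}\}\le0,$$
where the supremum is over all laws satisfying Assumptions 1–4.

**Theorem 5.** *Let $2\le s\le p$, $h\to0$ and $nh^2\to\infty$.*

*(i) If $b\ge2$, then $V_{\rm glm}$ is attainable if and only if $\Lambda=o(n+N)$.*

*(ii) If $b=1$, then $V_{\rm glm}$ is attainable if and only if $\Lambda=o(n)$, whatever $N$ is.*

**Remark 4.** The necessity in (i) is proved with identical source strata. Arbitrary heterogeneity and unknown weights therefore do not raise the order of the source size needed for oracle efficiency. Part (ii) shows that the replication used in Step 1 cannot be avoided. In the worst case a matched-pair source does not help, whereas a source stratified in groups of four does.

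**Table 1:** Conditions for attaining $V_{\rm glm}$ in the setting of Theorem 5

| Source patients per stratum and arm | Necessary and sufficient condition |
|---|---|
| One | $s\log(ep/s)=o(n)$ |
| Two or more | $s\log(ep/s)=o(n+N)$ |

## 6. Nonparametric working models

Let $\mathcal F$ be any countable class of functions bounded by $L$, and let $|Y|\le L$ in both trials. In this section $\ell_f(x,y)=f(x)^2-2yf(x)$. Let $O_{j1}$ and $O_{j2}$ be two observations of block $j$, and let $X_{j1}$ be the covariate of the first. Let $\rho_j$ be the density of the covariate law of $P_j$ with respect to the average $\bar P$ of these laws. With independent random signs $\sigma_j$, define
$$\chi=\frac1D\sum_j\int\rho_j^2\,d\bar P,\qquad\mathfrak R=E\sup_{f\in\mathcal F}\Big|\frac1D\sum_j\sigma_jf(X_{j1})\Big|,$$
$$\hat d^2(f,f')=\frac1D\sum_j(\ell_f-\ell_{f'})(O_{j1})\,(\ell_f-\ell_{f'})(O_{j2}).$$
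In Step 1, add functions to the list while their pairwise values of $\hat d^2$ exceed $2\delta^2$. Stop when none can be added or when the size exceeds $\exp(C_0\chi/\delta^2)$. In Step 2, choose $\hat f_{[k]a}$ from the list by least squares.

**Theorem 6.** *Suppose Assumptions 1 and 2 and the variance condition of Theorem 3 hold. Suppose each $Q_{[k]a}$ equals $P_w$ for some $w\in\mathcal W_\Gamma$, and that its regression function $\eta_{[k]a}$ belongs to $\mathcal F$. Let $m=o(n)$, and suppose that in every arm*
$$\Gamma\delta^2\to0,\qquad\mathfrak R/\delta^2\to0,\qquad\chi/(m\delta^2)\to0.$$
*Then the conclusions of Theorem 3(i) hold, and $V(\hat f)-V(\eta)\to0$ in probability.*

Here $V(\eta)$ is the semiparametric efficiency bound (Hahn, 1998). For bounded $\Gamma$ and $\chi$, a suitable $\delta$ exists as soon as $\mathfrak R\to0$ and $m\to\infty$. The regression functions of the source strata, and of the pooled source, need not belong to $\mathcal F$.

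## 7. Discussion

A source can be useful even when neither its pooled coefficient nor that of any single stratum is close to the target's. It suffices that the target resemble a reweighting of the source strata and that those strata contain replicates. This is a reason to retain stratum and centre labels when trial data are shared.

Several restrictions remain. We assume bounded outcomes and sub-Gaussian covariates, whereas Gu, Liu and Ma (in press) assume second moments and bounded coordinates. The rates are shown to be sharp only for fixed $\Gamma$. The algorithm uses bounds on $s$ and on the regularity constants, and we have not studied it numerically. A fast algorithm for the sparse case and the optimal dependence on $\Gamma$ are open.

## Supplementary Materials

We use Bernstein's inequality and standard net arguments (Vershynin, 2018), together with the following results.

- *Sudakov's inequality* (Vershynin, 2018, Section 7.4). A $\delta$-separated subset of $T\subset\mathbb R^d$ has log-cardinality at most $C(E\sup_{t\in T}Z^\top t)^2/\delta^2$, where $Z$ is standard normal.
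- *Quadratic forms* (Hsu et al., 2012). If $Ee^{u^\top\zeta}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, then $\|T\zeta\|^2\le\sigma^2\{2\operatorname{tr}(TT^\top)+3x\|TT^\top\|_{\rm op}\}$ with probability at least $1-e^{-x}$.
- *Fano's inequality.* Let $\beta$ be uniform on $J\ge16$ points at mutual distance at least $2\delta$. Suppose the law of the data given each point has Kullback–Leibler (KL) divergence at most $(\log J)/4$ from a common reference law. Then every estimator has $E\|\hat\beta-\beta\|^2\ge\delta^2/2$.

### S1. Preliminary lemmas

**Lemma 1.** *Mixtures of regular laws are regular. Under a regular law, the gradient of the expected loss has norm at most $G=2L^2$, and the Hessian is at most $\kappa_uI$ with $\kappa_u=L^3$. On $\{\|\beta\|\le2R\}$ the Hessian is at least $\kappa_lI$ for some $\kappa_l>0$.*

*Proof.* The defining conditions are preserved by mixing. For unit $u$ they give $E(u^\top X)^2\le L^2$ and $E(u^\top X)^4\le2L^4$, and the upper bounds follow. By the Chebyshev and Cauchy–Schwarz inequalities, there is $T=T(L,R)$ with $E\{(u^\top X)^2I(|X^\top\beta|>T)\}\le1/(2L)$ whenever $\|\beta\|\le2R$. Take $\kappa_l=\min_{|t|\le T}\psi''(t)/(2L)$. ∎

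The next bound is standard in analyses of iterative hard thresholding; see Jain, Tewari and Kar (2014).

**Lemma 2.** *Let $\beta^*$ be $s$-sparse, and let $z^+$ keep the $s'$ largest entries of $z$ in absolute value. Let $J$ be the union of the kept indices and the support of $\beta^*$. Then $\|z^+-\beta^*\|\le(1+\vartheta)\|(z-\beta^*)_J\|$.*

*Proof.* The case $s'=p$ is trivial. Otherwise let $I$ be the set of indices in $J$ that are not kept, so that $z^+-\beta^*=(z-\beta^*)_J-z_I$ and $|I|\le s$. At least $s'-s$ kept indices lie outside the support of $\beta^*$, and their entries dominate those of $z_I$. Hence $\|z_I\|^2\le s(s'-s)^{-1}\|(z-\beta^*)_J\|^2\le\vartheta^2\|(z-\beta^*)_J\|^2$. ∎

**Lemma 3.** *Let $Q$ be regular with coefficient $\beta^*$, where $\|\beta^*\|\le R$. Let $\hat\beta$ minimize the average loss of $m$ observations from $Q$ over a fixed finite set $\mathcal L\subset\{\|\beta\|\le2R\}$. Then*
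$$E\|\hat\beta-\beta^*\|^2\le C\Big\{\min_{\beta\in\mathcal L}\|\beta-\beta^*\|^2+\frac{\log(2|\mathcal L|)}m\Big\}.$$

*Proof.* Let $Q_m$ be the empirical law, and let $\zeta$ be the maximum over $\mathcal L$ of $|(Q_m-Q)(\ell_\beta-\ell_{\beta^*})|/\|\beta-\beta^*\|$, with $0/0=0$. Since $|\ell_\beta-\ell_{\beta^*}|\le2L|X^\top(\beta-\beta^*)|$, each ratio is sub-Gaussian with variance proxy $C/m$. Thus $E\zeta^2\le C\log(2|\mathcal L|)/m$.

Write $\hat r=\|\hat\beta-\beta^*\|$, and let $r$ be the distance from $\beta^*$ to $\mathcal L$. Lemma 1 gives $\kappa_l\hat r^2/2\le\kappa_ur^2/2+\zeta(\hat r+r)$, so $\hat r^2\le C(r^2+\zeta^2)$. ∎

A volume comparison shows that the number of $d$-sparse vectors of norm at most $2R$ with entries in $\delta\mathbb Z$ is at most
$$(ep/d)^d\{C+C/(\delta\sqrt d)\}^d.\tag{S.1}$$
Apply Lemma 3 to this set with $d=s$ and $\delta=m^{-1/2}$. For $s$-sparse $\beta^*$, this gives a target-only estimator with
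$$E\|\hat\beta-\beta^*\|^2\le C\Lambda_m/m.\tag{S.2}$$

### S2. Proof of Proposition 1

We combine Maurey's sampling argument (Pisier, 1981) with a change of measure. Put $\delta=\kappa_l\varepsilon/3$ and $d=\lceil2G^2/\delta^2\rceil$. For each $\beta$ in the separated set, let $E_\beta$ be the set of tuples $(j_1,\dots,j_d)$ with $\|d^{-1}\sum_ig_{j_i}(\beta)\|\le\delta$.

Choose $w\in\mathcal W_\Gamma$ with $g_w(\beta)=0$, and draw the indices independently with probabilities $w_j/D$. The average has mean square at most $G^2/d$, so $E_\beta$ has probability at least $1/2$. The likelihood ratio with respect to uniform sampling has second moment at most $\Gamma^d$. By the Cauchy–Schwarz inequality, $E_\beta$ has uniform probability at least $1/(4\Gamma^d)$.

For any tuple, Lemma 1 shows that the averaged gradients at two of the separated points differ by at least $\kappa_l\varepsilon>2\delta$. The sets $E_\beta$ are therefore disjoint, which gives the bound. ∎

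### S3. Proofs of Theorems 1 and 2

**Lemma 4.** *Under the conditions of Theorem 1, with probability at least $1-1/N$,*
$$|u^\top\{\hat M(\beta)-M(\beta)\}u|\le\tfrac12u^\top M(\beta)u+\lambda\quad\text{for all }\beta\in\mathcal B,\ u\in\mathcal U.\tag{S.3}$$

*Proof.* Fix $\beta$ and put $\xi_{jr}=\hat g_{jr}-g_j$ for $r=1,2$. These vectors are independent and centred. Because $|\psi'-Y|\le2L$, their unit projections are sub-Gaussian with variance proxy $C/b$. We have $u^\top(\hat M-M)u=u^\top(Z_1+Z_2+W)u$, where
$$Z_r=\frac1D\sum_jg_j\xi_{jr}^\top,\qquad W=\frac1D\sum_j\xi_{j1}\xi_{j2}^\top.$$

Fix unit vectors $u$ and $v$. The summands of $u^\top Wv$ are centred, with sub-exponential norm at most $C/b$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$|u^\top Wv|\le C\{(xD)^{1/2}+x\}/N.\tag{S.4}$$
Next, $(M+\lambda I)^{-1/2}Z_rv=T\zeta$, where $\zeta=(v^\top\xi_{jr})_{j\le D}$ and $T=D^{-1}(M+\lambda I)^{-1/2}(g_1,\dots,g_D)$. Here $\|TT^\top\|_{\rm op}\le1/D$ and $\operatorname{tr}(TT^\top)\le G^2/(\lambda D)$. Hence, with probability at least $1-e^{-x}$,
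$$\|(M+\lambda I)^{-1/2}Z_rv\|^2\le C(1/\lambda+x)/N.\tag{S.5}$$

Since $\lambda\ge s/N$, (S.1) gives $\log|\mathcal B|\le C\Lambda_N$. The $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min(p,2s')$ have at most $e^{C\Lambda}$ points in total. Take $x=C\Lambda_N$ and a union bound over $\mathcal B$ and these nets. The failure probability is at most $e^{-\Lambda_N}\le1/N$. With larger constants, (S.4) and (S.5) then hold for all $2s'$-sparse unit vectors, and by convexity for all $u,v\in\mathcal U$.

By the Cauchy–Schwarz inequality and $\|u\|\le1$,
$$|u^\top Z_ru|\le(u^\top Mu+\lambda)/4+C(1/\lambda+\Lambda_N)/N.$$
The left side of (S.3) is thus at most $(u^\top Mu+\lambda)/2+C\lambda_N+C/(\lambda N)$. The last two terms sum to at most $\lambda/2$ when $C_0$ is large. ∎

*Size of the list.* Each ellipsoid $\mathcal E$ has Gaussian width at most $(2\Gamma\operatorname{tr}\tilde M)^{1/2}\le2G\sqrt\Gamma$. By Sudakov's inequality, each member of $\mathcal L_t$ has at most $\exp(C\Gamma/r_t^2)$ successors. The sum of $r_t^{-2}$ over the executed steps is geometric, and is at most $C/r_*^2$. The number of steps is at most $R^2$ times this sum. Hence $\log|\mathcal L|\le C\Gamma/r_*^2\le C/\lambda$.

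*Approximation of the gradients.* Work on the event (S.3), and fix $\beta\in\mathcal L_t\subset\mathcal B$ and $w\in\mathcal W_\Gamma$. The matrix $3M/2$ satisfies (4.2), so the chosen $\tilde M$ does too. For $u\in\mathcal U$,
$$u^\top Mu\le2u^\top\hat Mu+2\lambda\le2u^\top\tilde Mu+4\lambda.$$
Together with (4.1), this gives
$$u^\top g_w(\beta)\le(2\Gamma u^\top\tilde Mu)^{1/2}+2(\Gamma\lambda)^{1/2}=\max_{\gamma\in\mathcal E}u^\top\gamma+\vartheta\kappa_ur_*/2.$$
Write $\|z\|_*=\max_{u\in\mathcal U}u^\top z=\max_{|J|\le2s'}\|z_J\|$. Both $\mathcal U$ and $\mathcal E$ are convex and compact, so the minimax theorem yields a single $\gamma\in\mathcal E$ with $\|g_w(\beta)-\gamma\|_*\le\vartheta\kappa_ur_*/2$. When $r_t\ge r_*$, some point $\gamma$ of the net therefore satisfies
$$\|g_w(\beta)-\gamma\|_*\le3\vartheta\kappa_ur_t/2.\tag{S.6}$$

*Contraction.* Fix $\beta^*$, and let $w$ attain $\Delta=\Delta_\Gamma(\beta^*)$. Put $\bar r=\max\{r_*,2\Delta/(\vartheta\kappa_u)\}$. Suppose $r_t\ge\bar r$ and some $\beta\in\mathcal L_t$ has $\|\beta-\beta^*\|\le r_t$. Take $\gamma$ from (S.6) and put $z=\beta-\gamma/\kappa_u$. Then
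$$z-\beta^*=\Big[\beta-\beta^*-\frac{g_w(\beta)-g_w(\beta^*)}{\kappa_u}\Big]+\frac{g_w(\beta)-\gamma-g_w(\beta^*)}{\kappa_u}.$$
By Lemma 1 applied to $P_w$, the bracket has norm at most $(1-5\vartheta)r_t$. The second term has $\|\cdot\|_*$-norm at most $2\vartheta r_t$. By Lemma 2, the thresholded and rounded vector lies within
$$(1+\vartheta)(1-3\vartheta)r_t+\vartheta r_*\le(1-\vartheta)r_t=r_{t+1}$$
of $\beta^*$. Its norm is then at most $2R$, so it belongs to $\mathcal L_{t+1}$.

The induction starts from $\|0-\beta^*\|\le r_0$ and continues until $r_t<\bar r$. Hence $\mathcal L$ has a point within $\bar r$ of $\beta^*$, which proves Theorem 1.

For Theorem 2, apply Lemma 3 conditionally on the source. The complement of (S.3) contributes at most $9R^2/N\le C\lambda$. The term $1/m$ is dominated by $\lambda+1/(\lambda m)$. ∎

### S4. Proof of Theorem 3

By Assumption 1, we may generate the observed data as follows. Draw the strata and assignments. Independently, draw an i.i.d. sequence from each $Q_{[k]a}$, and give its $r$th term to the $r$th patient of that cell. Then $\hat f$ depends only on the source and the first $m$ terms of the sequences, so it is independent of the strata and assignments. With probability tending to one, every cell has at least $cn$ further patients.

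Write $\sqrt n(\hat\tau_{\rm tl}-\tau)=S_1+S_2$, where
$$S_2=\sqrt n\sum_k(n_{[k]}/n-p_{[k]})\,H\,E\{Y(\cdot)\mid B=k\}.$$
Let $V_1(\hat f)$ and $V_2$ be the two terms of $V(\hat f)$.

Condition on $\hat f$, the strata and the assignments. Then $S_1$ is a sum of independent centred terms bounded by $C/\sqrt n$, and its covariance is $V_1(\hat f)+o_P(1)$. Its conditional characteristic function is therefore $\exp\{-u^\top V_1(\hat f)u/2\}+o_P(1)$, uniformly for bounded $u$.

The term $S_2$ is a normalized sum of bounded i.i.d. functions of the strata, and is independent of $\hat f$. Its characteristic function is $\exp(-u^\top V_2u/2)+o(1)$, again uniformly for bounded $u$.

The variance condition gives $V(\hat f)\succeq cI$. Taking $u=V(\hat f)^{-1/2}t$ and iterating expectations shows that $V(\hat f)^{-1/2}(S_1+S_2)\to N(0,I_A)$. Chebyshev's inequality, applied conditionally, gives $\hat V-V(\hat f)=o_P(1)$. This proves (i). Of Assumption 3, the argument uses only the boundedness of $Y$ and $\hat f$.

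On bounded functions, $V$ is Lipschitz in the norms $L^2(Q_{[k]a})$. Hence
$$\|V(\hat f)-V_{\rm glm}\|_{\rm op}\le C\max_{k,a}\|\hat\beta_{[k]}(a)-\beta_{[k]}(a)\|,\tag{S.7}$$
and (ii) follows from Theorem 2. ∎

### S5. Proof of Theorem 4

The upper bounds follow from Theorem 2 and (S.2), both with $m=n$, and from the estimator $0$.

For the lower bounds, let $X_1=1$ and let $X_2,\dots,X_p$ be independent random signs. Let $P^\beta$ be the law in which $Y$ given $X$ is Bernoulli with mean $\psi'(X^\top\beta)$. Every law with these covariates and binary $Y$ is regular, and $\mathrm{KL}(P^\beta,P^{\beta'})\le\|\beta-\beta'\|^2/8$.

Over an alphabet of size $2q$, a Hamming ball of radius $d/8$ among words of length $d$ has at most $2^{5d/8}(2q)^{d/8}$ elements. So there is a code with at least $(2q)^{d/4}$ words at mutual distance at least $d/8$.

Take $d=s-1$ and $q=\lfloor(p-1)/d\rfloor$, and form $d$ disjoint groups of $q$ nonconstant coordinates. Let each letter specify a position in its group and the sign of an entry of size $\varepsilon/\sqrt d$. This gives a set $\mathcal V_\varepsilon$ of $(s-1)$-sparse vectors of norm $\varepsilon$, at mutual distance at least $\varepsilon/2$, with $\log|\mathcal V_\varepsilon|\ge c\Lambda$.

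In cases (a)–(c), $\beta$ is uniform on $\mathcal V_\varepsilon$ and the target law is $P^\beta$. The reference law makes all observations i.i.d. $P^0$. By Fano's inequality, the risk is at least $\varepsilon^2/32$ whenever the total divergence is at most a small multiple of $\Lambda$. The target contributes at most $n\varepsilon^2/8$.

(a) Take all $P_j=P^0$. Then $\Delta_\Gamma(\beta)\le\varepsilon/4$, and we may take $\varepsilon^2=c\min(1,\Lambda/n,h^2)$.

(b) Take all $P_j=P^\beta$. Then $\Delta_\Gamma(\beta)=0$, and we may take $\varepsilon^2=c\min(1,\Lambda/N)$.

(c) Take $P_j=P^{\sigma_j\beta}$, where the $\sigma_j$ are independent random signs conditioned on at least half being positive. Equal weights on the positive blocks show that $\Delta_\Gamma(\beta)=0$.

The density of $P^{\pm\beta}$ with respect to $P^0$ is $1\pm\phi$, where $\phi=(2y-1)\tanh(x^\top\beta/2)$. Put $\varrho=E_{P^0}\phi^2\le\varepsilon^2/4$. Before conditioning, the mixture density of one block has second moment
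$$\{(1+\varrho)^b+(1-\varrho)^b\}/2\le\cosh(b\varrho)\le\exp(b^2\varrho^2/2).$$
This second moment equals one if $b=1$. Conditioning multiplies the joint density by at most two. The KL divergence is at most the logarithm of the second moment, so the source contributes at most $\log4+N^2\varepsilon^4/(32D)$, and at most $\log 4$ if $b=1$.

We may thus take $\varepsilon^2=c\min\{1,\Lambda/n,\sqrt{\Lambda D}/N\}$ in general, and $\varepsilon^2=c\min(1,\Lambda/n)$ if $b=1$.

(d) It remains to obtain the term $n^{-1/2}$. Now put $d=\lfloor\sqrt n/4\rfloor$, and form $2d$ groups $(i,\pm)$ of $\lfloor D/(2d)\rfloor$ blocks each. In group $(i,\pm)$ let $E(Y\mid X)=1/2\pm X_{i+1}/4$. Give any remaining blocks the law $P^0$.

For $\sigma\in\{\pm1\}^d$ and a small constant $\alpha$, let the target be the mixture with mass $(1\pm\alpha\sigma_i)/(2d)$ on group $(i,\pm)$. Its weights satisfy $w_j\le4$, so $w\in\mathcal W_\Gamma$. Its regression function is $1/2+\alpha S/(4d)$, where $S=\sum_i\sigma_iX_{i+1}$.

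By symmetry, $\beta=(0,\zeta\sigma,0,\dots,0)$ solves the score equations if $E\{S\psi'(\zeta S)\}=\alpha/4$. For $\zeta\ge0$ the left side is at most $\zeta d/4$. At $\zeta=d^{-1/2}$ it is at least $\kappa_l\sqrt d$, by Lemma 1. So there is a root $\zeta\in[\alpha/d,d^{-1/2}]$, and Assumptions 3 and 4 hold.

Restrict $\sigma$ to the code with $q=1$. The coefficients then have squared distances at least $\alpha^2/(2d)$. The source law does not depend on $\sigma$. The target sample has divergence at most $n\alpha^2/(4d)\le16\alpha^2d$ from i.i.d. $P^0$. For small $\alpha$, Fano's inequality gives risk at least $c/d\ge cn^{-1/2}$.

The largest of the four bounds has the stated order. ∎

### S6. Proof of Theorem 5

*Sufficiency.* Given $\hat f$, the estimator of Step 3 is unbiased with variance $V(\hat f)/(n-2m)$. By (S.7), it suffices to have uniformly consistent coefficients with $m=o(n)$. If $b\ge2$ and $N\ge n$, use Theorem 2 with $m=\lceil\sqrt n\rceil$. Otherwise use (S.2) with $m=\lceil\sqrt{n\Lambda}\rceil$.

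*Construction for necessity.* Pass to a subsequence on which $\Lambda\ge c(n+N)$ in case (i), or $\Lambda\ge cn$ in case (ii). Let $\beta$ be uniform on $\mathcal V_\varepsilon$, for a small constant $\varepsilon$. For $|\theta|\le h$, let the target outcomes $Y(1)$ and $Y(0)$ be conditionally independent Bernoulli variables with means $\psi'(X^\top\beta+\theta)$ and $\psi'(X^\top\beta-\theta)$.

In case (i), give every source cell the law $P^\beta$. In case (ii), give arm $a$ of stratum $j$ the law $P^{\sigma_{ja}\beta}$. The signs are independent, conditioned on at least $D/4$ strata having both signs positive. By symmetry among the four sign patterns, this event has probability at least $1/4$. The source then has divergence at most $\log4$ from i.i.d. $P^0$.

In both cases Assumption 4 holds, and the source law is free of $\theta$. The law of $X^\top\beta$ is symmetric and is the same for all $\beta\in\mathcal V_\varepsilon$. With $v(\theta)=E\psi''(X^\top\beta+\theta)$, it follows that
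$$\tau'(\theta)=2v(\theta),\qquad v(\theta)=v(0)+o(1),\qquad V_{\rm glm}=4v(0)+o(1).$$

The target data amount to two i.i.d. samples of size $n/2$. We may therefore assume that the arm signs $\xi_i\in\{\pm1\}$ satisfy $\xi_{2i-1}=-\xi_{2i}$, with the $\xi_{2i}$ independent and fair.

*Information for $\theta$.* If $\beta$ were known, the score for $\theta$ would be $S=\sum_i\xi_i\{Y_i-\psi'(X_i^\top\beta+\xi_i\theta)\}$, with $ES^2=nv(\theta)$. After mixing over $\beta$ and the source signs, the score is $E(S\mid\text{data})$. As in Louis (1982), the information is
$$I(\theta)=nv(\theta)-E\operatorname{var}(S\mid\text{data}).$$

Let $\mathcal D$ consist of the source and all $\{X_i,Y_i(0),Y_i(1)\}$. Conditioning on $(\mathcal D,\xi)$ can only decrease the expected variance, and $\xi$ is independent of $(\mathcal D,\beta)$. Put $\varphi(z)=\{\psi'(z+\theta)+\psi'(z-\theta)\}/2$. Then $\xi_i\psi'(z+\xi_i\theta)-\xi_i\varphi(z)$ does not depend on $\xi_i$. Averaging over the signs gives
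$$E\operatorname{var}(S\mid\text{data})\ge\frac n2E\operatorname{var}(T_\beta\mid\mathcal D),\qquad T_\beta=\varphi(X_2^\top\beta)-\varphi(X_1^\top\beta).$$

Let $\Pi$ be the posterior of $\beta$ given $\mathcal D$ without patients 1 and 2. Let $\beta$ and $\tilde\beta$ be independent draws from $\Pi$; they are independent of $(X_1,X_2)$. Let $q_\beta$ be the probability, given $(X_1,X_2,\beta)$, that the four potential outcomes of these two patients all equal one. This outcome alone contributes
$$E\operatorname{var}(T_\beta\mid\mathcal D)\ge E\frac{q_\beta q_{\tilde\beta}(T_\beta-T_{\tilde\beta})^2}{2\int q\,d\Pi}\ge\tfrac12E\{q_\beta q_{\tilde\beta}(T_\beta-T_{\tilde\beta})^2\}.$$

We have $\varphi(z)=1/2+z/4+O(h+z^2)$ and $q_\beta=1/16+O(h+|X_1^\top\beta|+|X_2^\top\beta|)$. The $r$th absolute moment of $X^\top\beta$ is $O(\varepsilon^r)$ for each fixed $r$. The right side above therefore equals
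$$2^{-12}E\|\beta-\tilde\beta\|^2+O(\varepsilon^3)+o(1).$$

The data defining $\Pi$ have divergence at most $(n+N)\varepsilon^2/4$ from their law at $\beta=0$ in case (i), and at most $\log4+n\varepsilon^2/4$ in case (ii). For small $\varepsilon$, Fano's inequality shows that $E\|\beta-\tilde\beta\|^2$, which is twice the Bayes risk, is at least $\varepsilon^2/16$. Thus, for a small fixed $\varepsilon$ and all large $n$,
$$I(\theta)\le n\{v(0)-c\varepsilon^2\}\quad\text{uniformly in }|\theta|\le h.$$

*Conclusion.* Give $\theta$ the density $h^{-1}\cos^2\{\pi\theta/(2h)\}$ on $[-h,h]$. Its Fisher information is $\pi^2/h^2=o(n)$. The van Trees inequality (Gill and Levit, 1995) gives, for every estimator,
$$nE(\hat\tau-\tau)^2\ge\frac{n\{E\tau'(\theta)\}^2}{EI(\theta)+\pi^2/h^2}\ge\frac{4v(0)^2}{v(0)-c\varepsilon^2}-o(1)\ge4v(0)+4c\varepsilon^2-o(1).$$
Hence $V_{\rm glm}$ is not attainable. ∎

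### S7. Proof of Theorem 6

Let $d^2(f,f')=D^{-1}\sum_j\{P_j(\ell_f-\ell_{f'})\}^2$, which is the mean of $\hat d^2(f,f')$. Symmetrization, the identity $4xy=(x+y)^2-(x-y)^2$ and the contraction inequality for Lipschitz maps vanishing at zero give $E\sup_{f,f'}|\hat d^2-d^2|\le C\mathfrak R$. With probability tending to one, this supremum is at most $\delta^2$. We work on that event.

The pseudometric $d$ is the Euclidean distance between the vectors $D^{-1/2}(P_j\ell_f)_{j\le D}$. If $\eta_j$ is the regression function of $P_j$, then $P_j\ell_f=\int(f^2\rho_j-2f\eta_j\rho_j)\,d\bar P$. With independent standard normal $Z_j$ and norms in $L^2(\bar P)$, the Gaussian width of these vectors is at most
$$L^2E\Big\|D^{-1/2}\sum_jZ_j\rho_j\Big\|+2LE\Big\|D^{-1/2}\sum_jZ_j\eta_j\rho_j\Big\|\le3L^2\sqrt\chi.$$
The list is $\delta$-separated in $d$. By Sudakov's inequality it never exceeds the size limit when $C_0$ is large. It is therefore maximal, and covers $\mathcal F$ within distance $\sqrt3\,\delta$.

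Fix a cell with law $Q=P_w$ and regression function $\eta$. For every $f\in\mathcal F$,
$$\|f-\eta\|_{L^2(Q)}^2=Q(\ell_f-\ell_\eta)\le\sqrt\Gamma\,d(f,\eta).$$
Hoeffding's inequality and a union bound over the list now give
$$\|\hat f-\eta\|^2_{L^2(Q)}\le(3\Gamma)^{1/2}\delta+O_P[\{\chi/(m\delta^2)\}^{1/2}]=o_P(1).$$
The argument of Section S4 completes the proof. ∎

## References

Bannick, M. S., J. Shao, J. Liu, Y. Du, Y. Yi, and T. Ye (2025). A general form of covariate adjustment in clinical trials under covariate-adaptive randomization. *Biometrika*.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2019). Inference under covariate-adaptive randomization with multiple treatments. *Quantitative Economics 10*, 1747–1785.

Charikar, M., J. Steinhardt, and G. Valiant (2017). Learning from untrusted data. *Symposium on Theory of Computing*.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli 1*, 59–79.

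Gu, Y., H. Liu, and W. Ma (in press). Transfer learning for covariate-adaptive randomized trials with high-dimensional generalized linear models. *Statistica Sinica*, doi:10.5705/ss.202025.0480.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica 66*, 315–331.

Hsu, D., S. M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability 17*.

Jain, A., R. Sen, W. Kong, A. Das, and A. Orlitsky (2024). Linear regression using heterogeneous data batches. *Advances in Neural Information Processing Systems*.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems*.

Kong, W., R. Somani, Z. Song, S. Kakade, and S. Oh (2020). Meta-learning for mixed linear regression. *International Conference on Machine Learning*.

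Li, S., L. Zhang, T. T. Cai, and H. Li (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association 119*, 1274–1285.

Liu, H., F. Tu, and W. Ma (2023). Lasso-adjusted treatment effect estimation under covariate-adaptive randomization. *Biometrika 110*, 431–447.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B 44*, 226–233.

Mansour, Y., M. Mohri, J. Ro, A. T. Suresh, and K. Wu (2021). A theory of multiple-source adaptation with limited target labeled data. *Artificial Intelligence and Statistics*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

Pocock, S. J. and R. Simon (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics 31*, 103–115.

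Tian, Y. and Y. Feng (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association 118*, 2684–2697.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xiong, X., Z. Guo, and T. Cai (2023). Distributionally robust transfer learning. arXiv:2309.06534.

Yin, X., J. Jin, S. J. Sacco, R. H. Aseltine, and K. Chen (2026). Harnessing source heterogeneity for cluster-structured transfer learning. arXiv:2606.05258.

Zelen, M. (1974). The randomization and stratification of patients to clinical trials. *Journal of Chronic Diseases 27*, 365–375.
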